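# Power Laws, Finite Dependence, and a Cobham-Type Theorem for Fixed-Length Mutation Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutation systems model data stored in the DNA of a living organism: at each step, a uniformly chosen symbol is replaced by a random non-empty word. The frequencies of $k$-tuples converge, and a recent central limit theorem describes their fluctuations. These results compute statistics from the mutation law. We ask a converse question: do the limiting statistics reveal how long the mutations are?

We study irreducible laws of fixed length $\ell$, in which the replacement has length $\ell$ with a probability that does not depend on the symbol, and is otherwise a single symbol. Under an aperiodicity condition, we prove a dichotomy for each $k$. Either $k$-tuples separated by three or more symbols are exactly independent in the limit, or their correlation decays as a power of the distance. The number three is optimal. In the second case, the tail of the correlation sequence determines $\ell$ among all irreducible fixed-length laws on the same alphabet. Hence two such aperiodic laws of different lengths can have the same limiting frequencies only if the limit is $3$-dependent, an analogue of Cobham's theorem. The proof applies the spectral threshold of the central limit theorem to a substitution matrix twisted by a root of unity. For binary laws of length two, we also determine exactly when the limit is finitely dependent.

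## I. Introduction

A sequence stored in vivo is lengthened and rewritten by duplications and substitutions. Mutation systems describe this evolution by an alphabet, a starting word, and a random rule that replaces one symbol at a time.

Their long-term behavior is usually studied through the frequencies of $k$-tuples. Convergence of these frequencies was proved for duplication and substitution systems in [10], and for more general laws in [3]. Koram and Elishco [7] then proved a central limit theorem (CLT) for the counts. Their main hypothesis is that every non-leading eigenvalue of the $k$-substitution matrix has real part less than $k+(\tau-1)/2$, where $\tau$ is the mean length of a replacement.

One motivation for that theorem is statistical inference, which requires knowing what the statistics determine. We consider the most basic parameter of a law, the length of the inserted words. Can a system that replaces symbols by pairs have the same limiting frequencies as one that replaces them by triples? For deterministic substitutions, the corresponding question is answered by Cobham's theorem [2]: a sequence generated by substitutions of two multiplicatively independent constant lengths is eventually periodic.

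The answer depends on the correlations between distant tuples. Power-law correlations are known for particular binary models of duplication and substitution [9], [11], [13]. They are derived from a scalar recursion in the distance, of which our Lemma IV.1 is a matrix version. The exponent found in [11] depends only on a growth rate and an effective mutation rate, so it cannot separate short mutations from long ones.

At the other extreme, Holroyd and Liggett [4] constructed two random colorings by successive insertions, in which sufficiently distant parts are exactly independent. Levy [8] showed that these are essentially the only such examples among consistent insertion processes on graphs. We will see that the increments of both colorings are limits of mutation systems.

We show that irreducible aperiodic laws of fixed length have nothing between these two behaviors. Exact independence, if it occurs, sets in after at most three symbols, whatever the alphabet and the length. Otherwise the decay is polynomial, and no irreducible law of another fixed length on the same alphabet reproduces it. Unlike in Cobham's theorem, the two lengths need only be different. To our knowledge, neither statement has appeared before.

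The proof shows that a generating function satisfying two different functional equations must be rational. This strategy is familiar from extensions of Cobham's theorem [1], [14]. Here both equations are differential equations, and algebra alone does not make them incompatible. The additional ingredient is a positivity argument, which forces a twisted substitution matrix to satisfy exactly the inequality assumed in [7]. In branching processes, this threshold goes back to Kesten and Stigum [6].

The paper is organized as follows. Section II introduces the limit process, and Section III states the results. Section IV derives the recursion. Section V proves the dichotomy, and Section VI recovers the mutation length. Section VII treats laws of length two. Section VIII shows what fails for variable lengths, and Section IX concludes.

## II. Preliminaries

We mostly follow the notation of [3], [7]. Let $\mathcal A$ be a finite alphabet and $[n]=\{0,\dots,n-1\}$. For a word $w$, we write $w_i^j=w_i\dots w_j$, and $w_{[k]}$ for its first $k$ symbols. The norm of a vector or array is the sum of the absolute values of its entries. The corresponding operator norm is the largest absolute column sum. A vector is *zero-sum* if its entries add up to $0$.

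**Definition II.1.** A *mutation law* assigns to each $a\in\mathcal A$ a random non-empty word $\vartheta(a)$ with finitely supported distribution. The *mutation system* starts from a non-empty word $S(0)$. The word $S(n+1)$ is obtained by applying $\vartheta$ to a uniformly chosen position of $S(n)$. The law

1. is an *average $\tau$-mutation law* if $\mathbb E|\vartheta(a)|=\tau$ for every $a$;
2. is *length-homogeneous* if $p_t:=\Pr(|\vartheta(a)|=t)$ does not depend on $a$;
3. has *(fixed) length* $\ell\geq2$ if it is length-homogeneous with $p_\ell=p\in(0,1]$ and $p_1=1-p$.

Each class contains the next. The third contains the $\tau$-mutation laws of [3], for which $p=1$, and also allows point substitutions. We write $\alpha=\tau-1$.

**Example II.2.** Let $\mathcal A=\{0,1\}$, $\bar a=1-a$ and $\epsilon\in[0,1]$. Our running example is
$$\vartheta(a)=\begin{cases}\bar a&\text{w.p. }1/2,\\ aa&\text{w.p. }(1-\epsilon)/2,\\ \bar a\bar a&\text{w.p. }\epsilon/2.\end{cases}$$
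It has length $2$ and $\tau=3/2$. The case $\epsilon=0$ is the running example of [7].

We split the $k$-substitution matrix according to where the new tuple begins.

**Definition II.3.** For $u,v\in\mathcal A^k$ and $e\geq1$, with $\eta=\vartheta(v_0)$, let
$$\begin{aligned}
\mathbf M_0^{(k)}(u,v)&=\sum_{y\in[k]}\Pr\Big(\big(v_0^{y-1}\vartheta(v_y)v_{y+1}^{k-1}\big)_{[k]}=u\Big),\\
\mathbf M_e^{(k)}(u,v)&=\Pr\Big(|\eta|>e,\ \big(\eta_e^{|\eta|-1}v_1^{k-1}\big)_{[k]}=u\Big).
\end{aligned}$$
The *twisted $k$-substitution matrix* is $\mathbf M^{(k)}(z)=\sum_{e\ge0}z^e\mathbf M^{(k)}_e$. The matrices $\widetilde{\mathbf M}_e^{(k)}$ and $\widetilde{\mathbf M}^{(k)}(z)$ are defined in the same way, with all words read from right to left.

The matrix $\mathbf M^{(k)}:=\mathbf M^{(k)}(1)$ is the $k$-substitution matrix of [3], [7]. Column $v$ of $\mathbf M_e^{(k)}$ sums to $k$ if $e=0$, and to $\Pr(|\vartheta(v_0)|>e)$ otherwise. We call a law *irreducible* if $\mathbf M^{(1)}$ is irreducible.

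The next two lemmas are proved in the Appendix. The second is essentially [3, Theorem IV.11], without the hypothesis on defective eigenvalues.

**Lemma II.4.** *Let $|z|=1$. Counted with multiplicity, the eigenvalues of $\mathbf M^{(k)}(z)-k\mathbf I$ are those of $\mathbf M^{(1)}(z)-\mathbf I$, together with numbers of non-positive real part. The same holds for $\widetilde{\mathbf M}$.*

**Lemma II.5.** *For an irreducible average $\tau$-mutation law with $\tau>1$, the number $\alpha+k$ is a simple eigenvalue of $\mathbf M^{(k)}$, with a probability eigenvector $\mathbf r^{(k)}$. The vector of cyclic $k$-tuple frequencies of $S(n)$ converges to $\mathbf r^{(k)}$ in probability.*

Cyclic frequencies are consistent and shift invariant. The vectors $\mathbf r^{(k)}$ are therefore the marginals of a stationary process $X=(X_i)_{i\in\mathbb Z}$, which we call the *limit process*.

For any stationary process $X$, let $\eta=\vartheta(X_0)$, and let $X^+=\dots X_{-1}\,\eta\,X_1\dots$, with $\eta$ starting at position $0$. Consider the *balance equations*
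$$(\alpha+n)\,\mathbb E\,h(X_0^{n-1})=\mathbb E\sum_{i=1-n}^{|\eta|-1}h\big(X^+_i\dots X^+_{i+n-1}\big),\qquad n\geq1,\quad h:\mathcal A^n\to\mathbb C.\tag{1}$$
The terms with $i\le0$ apply $\mathbf M_0^{(n)}$ to the law of $X_0^{n-1}$, and the term with $i=e\geq1$ applies $\mathbf M_e^{(n)}$. Thus the limit process is the unique stationary solution of (1). Reading (1) from right to left also gives $\widetilde{\mathbf M}^{(n)}(1)\mathbf r^{(n)}=(\alpha+n)\mathbf r^{(n)}$.

**Definition II.6.** For $j\geq0$, $u\in\mathcal A^a$ and $v\in\mathcal A^b$, let
$$P_j^{a,b}(u,v)=\Pr\big(X_{-a}^{-1}=u,\ X_j^{j+b-1}=v\big),\qquad C_j^{a,b}=P_j^{a,b}-\mathbf r^{(a)}(\mathbf r^{(b)})^T.$$
Thus $j$ is the number of symbols between the two tuples. We call $C_j^{(k)}:=C_j^{k,k}$ the *correlation matrices*. The process is *$q$-dependent* if $(X_i)_{i<0}$ is independent of $(X_i)_{i\geq q}$, that is, if $C_q^{(k)}=0$ for all $k$. If such a $q$ exists, the process is *finitely dependent*, and the least one is its *range*.

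**Definition II.7.** A law of length $\ell$ is *periodic* if there are $\omega\neq1$ with $\omega^{\ell-1}=1$ and a nowhere zero $f:\mathcal A\to\mathbb C$ such that $\omega^ef(\eta_e)=f(a)$ for every $a$, every possible value $\eta$ of $\vartheta(a)$, and every $e\in[|\eta|]$. Otherwise it is *aperiodic*.

Every law of length $2$ is aperiodic. So is every fixed-length law in which some possible replacement contains two equal adjacent symbols.

We will use the following form of Perron's theorem on recurrences.

**Theorem II.8** ([12])**.** *Let $x_{n+1}=(A+B_n)x_n$ in $\mathbb C^N$, where $B_n\to0$. Then either $x_n=0$ for all large $n$, or $\|x_n\|^{1/n}$ converges to the modulus of an eigenvalue of $A$.*

## III. Main Results and Proof Outline

Our main theorem says that correlations which persist determine the mutation length.

**Theorem III.1.** *Consider two irreducible mutation laws over $\mathcal A$, of lengths $\ell\neq\ell^\circ$. Fix $k$, and suppose that their correlation matrices $C_j^{(k)}$ agree for all sufficiently large $j$. Then these matrices agree for all $j\geq3$, and for such $j$ they depend only on $j$ modulo $\gcd(\ell-1,\ell^\circ-1)$. If one of the laws is aperiodic, they vanish for all $j\geq3$.*

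*In particular, if the laws have the same limit process and one of them is aperiodic, then that process is $3$-dependent.*

The second theorem describes the possible rates of decay.

**Theorem III.2.** *Consider an irreducible length-homogeneous law whose largest possible length is $\ell\geq2$. Fix $k$, and let $c(j)=\max_{j\le i<j+\ell-1}\|C_i^{(k)}\|$. Exactly one of the following holds.*

1. *$C_j^{(k)}=0$ for every $j\geq3$.*
2. *$c(j)^{1/j}\to1/|\zeta|$, where $\zeta$ is a root of $\sum_tp_t\zeta^{t-1}=1$.*

*If the law has fixed length $\ell$, then in the second case*
$$c(j)=j^{\gamma+o(1)},\qquad\gamma=\frac{\Re(\lambda+\tilde\lambda)-2k}{\tau-1}-2.\tag{2}$$
*Here $\lambda$ and $\tilde\lambda$ are eigenvalues of $\mathbf M^{(k)}(\omega)$ and $\widetilde{\mathbf M}^{(k)}(\omega)$ on the zero-sum vectors, for some $\omega$ with $\omega^{\ell-1}=1$. If the law is also aperiodic, then $\gamma<0$.*

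For example, a Markov chain with exponentially decaying but not eventually vanishing correlations is never the limit of an irreducible fixed-length law.

For a law of length $2$, let $L(b,a)$ and $R(b,a)$ be the probabilities that the first, respectively second, symbol of $\vartheta(a)$ is $b$, given that $|\vartheta(a)|=2$. Call the law *scalar* if $L$ and $R$ act on zero-sum vectors as multiplication by numbers $l$ and $r$. Every binary law of length $2$ is scalar, as is every law of length $2$ that is invariant under permutations of the alphabet.

**Theorem III.3.** *Consider an irreducible scalar law of length $2$, and let $m=l+r$. If $C_0^{(1)}=0$, the limit process is i.i.d. Otherwise, it is finitely dependent if and only if $m\in\{0,-1,-2\}$, and its range is then exactly $1-m$.*

**Example III.4.** In Example II.2 we have $m=2-4\epsilon$, and Example IV.3 will show that $C_0^{(1)}\neq0$. The limit therefore has range $1$, $2$ and $3$ for $\epsilon=\frac12$, $\frac34$ and $1$, respectively. So the constant in Theorem III.2 is optimal. For every other $\epsilon$, no irreducible law of length $\ell\neq2$ has the same symbol correlations.

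**Remark III.5.** The exceptional cases of Theorem III.1 do occur. Let $(U_i)$ be i.i.d. fair bits and $X_i=(U_i,U_{i+1})$. Replace a symbol $(x,y)$ by the $\ell$ consecutive pairs of $x\,w\,y$, where $w$ consists of $\ell-1$ new fair bits. Then $X^+$ has the law of $X$, so (1) holds. This $1$-dependent process is not i.i.d., and it is a limit for every $\ell$. Similarly, the periodic laws $a\mapsto a\bar aa$ and $a\mapsto a\bar aa\bar aa$ both have the alternating sequence, with a random phase, as their limit.

### Standing Assumptions

All laws are irreducible and have $\tau>1$. In Sections IV–VII they are length-homogeneous, $\ell$ is the largest possible length, and $s=\ell-1$. We assume neither diagonalizability nor the spectral hypothesis of the CLT.

### Outline of the Proof

**Step 1: A recursion in the distance.** The balance equations give a linear recursion for $C_j$. Its last coefficient is a multiple of the identity, growing with the gap, plus two bounded terms. This yields the constant $3$.

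**Step 2: Rates of decay.** We apply Theorem II.8 to the recursion, first directly and then on a logarithmic scale.

**Step 3: A twisted spectral condition.** For fixed length, $\sum_jC_jz^j$ can be singular only at $s$-th roots of unity. If it is analytic at such a root $\omega\ne1$, positivity forces $\mathbf M^{(k)}(\omega)$ below the CLT threshold.

**Step 4: Rationality.** Two lengths provide a root of unity that is regular for one equation and singular for the other. By Step 3, any difference between two branches of the generating function vanishes there. The function is then single-valued, and hence rational.

**Step 5: Length two.** For scalar laws, the last coefficient of the recursion reduces to a number, and the range is determined by where that number vanishes.

## IV. A Recursion for the Correlation Matrices

Fix the tuple lengths $a,b\geq1$ and omit them from the notation. Define
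$$T_eC=\widetilde{\mathbf M}_e^{(a)}C+C\big(\mathbf M_e^{(b)}\big)^T,\qquad T(z)=\sum_{e=0}^sz^eT_e.$$
The column sums give $\|T_0\|\le a+b$ and $\|T_s\|\le2p_\ell$.

**Lemma IV.1.** *For $j\geq s$,*
$$(\alpha+a+b+j)\,C_j=\sum_{e=0}^{s}\big(p_{e+1}(j-e)+T_e\big)C_{j-e}.\tag{3}$$
*If $a=b=1$, then for every $j\geq0$,*
$$(\alpha+2+j)\,P_j=\sum_{e=0}^{\min(j,s)}\big(p_{e+1}(j-e)+T_e\big)P_{j-e}+E_j,\tag{4}$$
*where $E_j(u,v)$ is the expected number of indices $i$ with $\eta_i=u$ and $\eta_{i+j+1}=v$.*

*Proof.* Apply (1) with $n=a+j+b$, taking $h$ to be the indicator that the window begins with $u$ and ends with $v$. The right-hand side runs over all placements of $\eta$ that meet the window. If $j\geq s$, no placement meets both tuples, so there are three cases.

*The word $\eta$ lies in the gap.* If $|\eta|=e+1$, there are $j-e$ such placements. The tuples are unchanged, and their gap before the mutation was $j-e$. Since $|\eta|$ is independent of $X$, the contribution is $p_{e+1}(j-e)P_{j-e}$.

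*The word $\eta$ meets the right tuple.* Let $e$ be the number of its symbols in the gap. If $e=0$, the mutated symbol is one of the $b$ symbols of a tuple at gap $j$. If $e\geq1$, it is the first symbol of a tuple at gap $j-e$. By Definition II.3, the contribution in both cases is $P_{j-e}(\mathbf M_e^{(b)})^T$.

*The word $\eta$ meets the left tuple.* Symmetrically, the contribution is $\widetilde{\mathbf M}_e^{(a)}P_{j-e}$.

Thus $P_j$ satisfies (3). So does the constant sequence $\mathbf r^{(a)}(\mathbf r^{(b)})^T$, since
$$(j-\alpha)+(\alpha+a)+(\alpha+b)=\alpha+a+b+j.$$
Subtracting proves (3). For $a=b=1$ and arbitrary $j$, the same three cases occur with $e\le j$, and the placements covering both ends of the window contribute $E_j$. ∎

**Lemma IV.2.** *In (3), the total coefficient of $C_j$, namely $\alpha+a+b+(1-p_1)j-T_0$, is invertible. Moreover, any sequence $(C_j)_{j\ge0}$ that satisfies (3) for $j\ge s$ and vanishes for large $j$ vanishes for all $j\geq3$.*

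*Proof.* The first claim follows from $\|T_0\|\le a+b$ and $\alpha>0$. For the second, let $J$ be the largest index with $C_J\neq0$, if there is one. Taking $j=J+s$ in (3) leaves
$$p_\ell J\,C_J=-T_sC_J.$$
Since $\|T_s\|\le2p_\ell$, we obtain $J\le2$. ∎

For a law of fixed length we have $\alpha=ps$. With $a=b=k$, (3) becomes
$$(pj+\alpha+2k)\,C_j=p(j-s)\,C_{j-s}+\sum_{e=0}^sT_eC_{j-e},\qquad j\geq s.\tag{5}$$

**Example IV.3.** In the running example, let $c_j=\mathbb E(-1)^{X_{-1}+X_j}$. Equation (4) gives
$$c_0=\frac1{7-m},\qquad c_j=\frac{j-1+m}{j+7-m}\,c_{j-1}.$$
For $\epsilon=1$, the sequence is $\frac19,-\frac1{45},\frac1{495},0,0,\dots$. For $\epsilon=0$, it is
$$c_j=\frac{24}{(j+2)(j+3)(j+4)(j+5)}.$$
In the latter case $\alpha(1+2\sum_jc_j)=5/6$. This agrees with the limiting variance of the number of ones minus the number of zeros, as computed from the matrix $\Sigma$ in [7, Example VI.2].

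## V. Rates of Decay

*Proof of Theorem III.2.* Let $V_j=(C_j,\dots,C_{j+s-1})$. Dividing (3) by $j$ shows that $V_{j+1}=(A+o(1))V_j$, where $A$ is the companion matrix of
$$(1-p_1)x_j=\sum_{e=1}^sp_{e+1}x_{j-e}.$$
Its eigenvalues are the reciprocals of the roots $\zeta$, and they are non-zero because $p_\ell>0$. Theorem II.8 and Lemma IV.2 now give the two alternatives. In the second one, $c(j+1)/c(j)$ is bounded above and away from zero for large $j$.

Suppose that the law has fixed length and that the second alternative holds. The matrices $C_j$ have zero row and column sums. Each $T_e$ preserves this property, because $\mathbf M_e^{(k)}$ and $\widetilde{\mathbf M}_e^{(k)}$ have constant column sums. We work in the space of such matrices.

Rewrite (5) as
$$C_j-C_{j-s}=\frac1{pj}\Big(\sum_{e=0}^sT_eC_{j-e}-(\alpha+2k)C_j-\alpha C_{j-s}\Big).$$
For $j=ns+i$ with $i\in[s]$, we have $1/(pj)=1/(\alpha n)+O(n^{-2})$. Hence $U_n:=V_{ns}$ satisfies
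$$U_n=\big(\mathbf I+N/n+O(n^{-2})\big)U_{n-1},\qquad (NU)_i=\frac1\alpha\Big(\sum_{e=0}^sT_eU_{i-e}-2kU_i\Big)-2U_i,$$
where the components of $U$ are indexed modulo $s$.

The operator $N$ is block circulant. On vectors of the form $(\omega^{-i}C)_{i\in[s]}$ with $\omega^s=1$, it acts as $(T(\omega)-2k)/\alpha-2$. Its eigenvalues are therefore the numbers $(\lambda+\tilde\lambda-2k)/\alpha-2$.

Each factor $\mathbf I+N/n+O(n^{-2})$ equals $\exp(N/n)+O(n^{-2})$. The product over $2^t<n\le2^{t+1}$ thus tends to $2^N$, and for large $t$ its partial products and their inverses are uniformly bounded. Applying Theorem II.8 to $(U_{2^t})_t$, we find that $\log\|U_n\|/\log n$ converges to the real part of an eigenvalue of $N$. This proves (2).

Finally, $|\lambda|,|\tilde\lambda|\le\alpha+k$, so $\gamma<0$ unless $\lambda=\alpha+k$. For $\omega=1$ this value is excluded by Lemma II.5, since $\mathbf r^{(k)}$ is not zero-sum. For $\omega\neq1$, Lemma II.4 would give a function $f\neq0$ with
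$$\mathbb E\sum_e\omega^ef(\vartheta(a)_e)=\tau f(a)\qquad\text{for all }a.$$
At a symbol $a$ maximizing $|f|$, equality in the triangle inequality forces $\omega^ef(\vartheta(a)_e)=f(a)$ almost surely, for every $e$. The symbols of $\vartheta(a)$ then also maximize $|f|$, and by irreducibility all symbols do. So the law is periodic. ∎

## VI. Recovering the Mutation Length

In this section all laws have fixed length. Let
$$G(z)=G^{(k)}(z)=\sum_{j\geq0}C_j^{(k)}z^j,\qquad|z|<1.$$
Multiplying (5) by $z^j$ and summing gives
$$pz(1-z^s)\,G'(z)=\big(T(z)-\alpha-2k\big)G(z)+Q(z),\tag{6}$$
where $Q$ is a polynomial of degree less than $s$. Since (6) is linear, $G$ continues analytically along every path that avoids
$$\Omega=\{0\}\cup\{z:z^s=1\}.$$

### A. The Twisted Spectral Condition

**Lemma VI.1.** *Let $\omega^s=1$ and $\omega\neq1$. If $G^{(1)}$ extends analytically to a neighborhood of $\omega$, then for every $k$, every eigenvalue $\lambda$ of $\mathbf M^{(k)}(\omega)$ or $\widetilde{\mathbf M}^{(k)}(\omega)$ satisfies*
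$$\Re(\lambda)<k+\tfrac12(\tau-1).$$

*Proof.* By Lemma II.4, it suffices to treat $k=1$. Since $\omega^{|\eta|-1}=1$ always holds, $\widetilde{\mathbf M}^{(1)}(\omega)$ is the entrywise complex conjugate of $\mathbf M^{(1)}(\omega)$. So let $f\ne0$ satisfy $f^T\mathbf M^{(1)}(\omega)=\lambda f^T$. We may assume $\lambda\neq1$.

Define
$$F=\sum_{e\in[|\eta|]}\omega^ef(\eta_e),\qquad b_j=\omega^j\,\mathbb E\big[\overline{f(X_0)}f(X_j)\big].$$
Then $\mathbb E[F\mid X_0]=\lambda f(X_0)$. Also $b_0>0$, because irreducibility makes $\mathbf r^{(1)}$ positive.

The series $P(z)=\sum_jP_j^{1,1}z^j$ differs from $G^{(1)}(z)$ by a constant matrix times $1/(1-z)$, so it is analytic at $\omega$. By (4),
$$pz(1-z^s)P'(z)=\big(T(z)-\alpha-2\big)P(z)+\sum_jE_jz^j.$$
The left-hand side vanishes at $z=\omega$. Evaluate there, and multiply by $\omega\bar f^{\,T}$ on the left and by $f$ on the right. This gives
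$$(\alpha+2-2\Re\lambda)\,W=\mathbb E\sum_{e<e'}\omega^{e'-e}\,\overline{f(\eta_e)}f(\eta_{e'}),\qquad W:=\lim_{t\uparrow1}\sum_{j\geq1}t^jb_j.$$
Twice the real part of the expectation is $\mathbb E|F|^2-\mathbb E\sum_e|f(\eta_e)|^2$. By (1) with $n=1$, this equals $\mathbb E|F|^2-(\alpha+1)b_0$. Setting $\Phi=b_0+2\Re W$, we obtain
$$(\alpha+2-2\Re\lambda)\,\Phi=\mathbb E|F|^2+(1-2\Re\lambda)b_0=\mathbb E|F-f(X_0)|^2.\tag{7}$$

By Jensen's inequality, the right-hand side is at least $|\lambda-1|^2b_0>0$. The sequence $(b_j)_{j\in\mathbb Z}$ is positive definite, so $\sum_{j\in\mathbb Z}t^{|j|}b_j$ is a Poisson integral of a positive measure. Its limit $\Phi$ is therefore non-negative. It follows from (7) that $\alpha+2-2\Re\lambda>0$. ∎

Identity (7) is the counterpart, at frequency $\omega$, of the variance formulas for urns and mutation systems in [5] and [7, Section VI]. There the spectral condition is assumed and the variance is shown to be finite. Here finiteness is known and the condition is deduced.

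### B. Rationality

*Proof of Theorem III.1.* Mark the quantities of the second law by $\circ$, and assume that $s<s^\circ$. Put $\omega=\exp(2\pi\mathrm i/s^\circ)$. Then $\omega\neq1$ and $\omega\notin\Omega$.

The function $G$ is analytic at $\omega$. By hypothesis $G^\circ-G$ is a polynomial, so $G^\circ$ is analytic there too. Summing over all symbols except the two adjacent to the gap, we see that $G^{\circ(1)}$ is analytic at $\omega$.

Lemma VI.1 therefore applies to the second law. Each eigenvalue of $T^\circ(\omega)$ is a sum of an eigenvalue of $\mathbf M^{\circ(k)}(\omega)$ and one of $\widetilde{\mathbf M}^{\circ(k)}(\omega)$, so its real part is less than $2k+\alpha^\circ$. Thus
$$T^\circ(\omega)-\alpha^\circ-2k\quad\text{is invertible.}\tag{8}$$

We claim that $G$ is single-valued on $\mathbb C\setminus\Omega$. Continue $G$ around any loop in this set based at $\omega/2$, and let $H$ be the resulting germ minus the original one. The function $G$ satisfies (6). It also satisfies the corresponding equation for the second law, with a modified polynomial term. Both identities persist under continuation, so
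$$pz(1-z^s)H'=(T(z)-\alpha-2k)H,\qquad p^\circ z(1-z^{s^\circ})H'=(T^\circ(z)-\alpha^\circ-2k)H.$$
Use the first equation to continue $H$ along the radius to $\omega$. At that point, the second equation and (8) give $H(\omega)=0$. Since $\omega$ is a regular point of the first equation, uniqueness of solutions gives $H\equiv0$. This proves the claim.

By (6), there is a constant $K$ such that $\|G'\|\le K(1+\|G\|)/|z-\zeta|$ near each $\zeta\in\Omega$, and $\|G'\|\le K(1+\|G\|)/|z|$ near infinity. Grönwall's inequality along rays shows that $G$ grows at most polynomially at these points. Being single-valued, $G$ is rational.

The poles of $G$ are $s$-th roots of unity. They are also the poles of $G^\circ$, so they are $g$-th roots of unity, where $g=\gcd(s,s^\circ)$. They are simple because the sequence $C_j$ is bounded. Hence there is a $g$-periodic sequence $D_j$ with $C_j=C_j^\circ=D_j$ for all large $j$.

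On each residue class modulo $g$, equation (5) for $D_j$ is an affine identity in $j$. It holds for large $j$, and hence for all $j\geq s$. Lemma IV.2, applied to $C_j-D_j$, gives $C_j=D_j$ for $j\geq3$. The same argument applies to $C_j^\circ$.

If either law is aperiodic, its correlation matrices tend to zero by Theorem III.2, and so $D_j=0$. The last assertion of the theorem follows by applying this to every $k$. ∎

## VII. Laws of Length Two

The following proof adapts two ideas from [4, Propositions 11 and 13]: induction on the total length of two words, and a vanishing factor in the recursion for two symbols.

*Proof of Theorem III.3.* Suppose first that $C_0^{(1)}=0$, and write $\pi=\mathbf r^{(1)}$. Let $\nu$ be the law of $\eta$ given $|\eta|=2$, with marginals $\pi_L$ and $\pi_R$. Let $\pi_S$ be its law given $|\eta|=1$, chosen arbitrarily if $p=1$. Equation (1) for $n=1$ and $n=2$ yields
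$$p\pi_L+p\pi_R+(1-p)\pi_S=(1+p)\pi,\qquad\nu=\pi_L\otimes\pi+\pi\otimes\pi_R-\pi\otimes\pi.$$

Now evaluate the right-hand side of (1) on the i.i.d. process with marginal $\pi$. Expand $\nu$ in each of the $n-1$ placements of a pair inside the window. Each position then receives $p\pi_L+p\pi_R+(1-p)\pi_S$, with $\pi$ at all other positions, and there is an additional term $-p(n-1)\pi^{\otimes n}$. The total is
$$\big(n(1+p)-p(n-1)\big)\pi^{\otimes n}=(n+\alpha)\pi^{\otimes n}.$$
So the i.i.d. process solves (1), and it is the limit.

In general, a scalar law has $L=l\mathbf I+\mathbf x\mathbf 1^T$ and $R=r\mathbf I+\mathbf y\mathbf 1^T$ for some vectors $\mathbf x,\mathbf y$. The operator $T_1/p$ is the sum of $L$, acting on the last symbol of the left tuple, and $R$, acting on the first symbol of the right tuple. Summing over either symbol shortens its tuple and lengthens the gap by one. Thus, for $j\geq1$, (3) reads
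$$\begin{aligned}\big(\Lambda_jC_j^{a,b}\big)(u,v)={}&(j-1+m)\,C_{j-1}^{a,b}(u,v)\\&+\mathbf x(u_{a-1})\,C_j^{a-1,b}(u_0^{a-2},v)+\mathbf y(v_0)\,C_j^{a,b-1}(u,v_1^{b-1}).\end{aligned}\tag{9}$$
Here $\Lambda_j$ is invertible by Lemma IV.2, and $C_j^{a,b}=0$ if $a=0$ or $b=0$.

If $m\in\{0,-1,-2\}$, take $j=1-m$. The first term on the right vanishes, and induction on $a+b$ gives $C_{1-m}^{a,b}=0$ for all $a,b$. So $X$ is $(1-m)$-dependent.

Conversely, for $a=b=1$, (9) becomes $\Lambda_jC_j^{(1)}=(j-1+m)C_{j-1}^{(1)}$. If $C_0^{(1)}\neq0$, then $C_j^{(1)}\neq0$ whenever $m(m+1)\cdots(m+j-1)\neq0$. Since $|m|\le2$, this proves both the necessity of the condition and the exact value of the range. ∎

**Example VII.1.** Let $q\geq3$ and $\mathcal A=\mathbb Z_q\setminus\{0\}$. Replace $a$ by the pair $(b,a-b)$, with $b$ uniform in $\mathcal A\setminus\{a\}$. This law is scalar with $m=-2/(q-2)$. Writing $\mu(w)$ for the probability of $w\in\mathcal A^n$, equation (1) becomes
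$$\big((q-2)(n+1)+2\big)\mu(w)=\mu(w_1^{n-1})+\mu(w_0^{n-2})+\sum_{i=0}^{n-2}\mu\big(w_0^{i-1}(w_i+w_{i+1})w_{i+2}^{n-1}\big),$$
where words containing $0$ have probability zero. This is the recursion of [4, Lemma 9 and Corollary 12], written for the differences of consecutive colors. The limit is therefore the increment process of the Holroyd–Liggett $q$-coloring.

The number $m$ is an integer exactly for $q=3$ and $q=4$, the two values singled out in [4]. In particular, the increments of their $3$-coloring are the limit of the law $1\mapsto22$, $2\mapsto11$.

## VIII. Laws of Variable Length

We show that the hypotheses on the lengths in Theorem III.2 are needed.

Let $X$ be stationary. Suppose that the law of $X^+$, restricted to the event $|\eta|=t$, has density $\rho_t$ with respect to the law of $X$, and that $\sum_t\rho_t=1$. Then $X^+$ has the law of $X$, so the terms of (1) with $i\le0$ add up to $n\,\mathbb Eh(X_0^{n-1})$. Hence (1) reduces to
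$$\alpha\,\mathbb Eh(X_0^{n-1})=\sum_{i\geq1}\sum_{t>i}\mathbb E\big[\rho_t(X)\,h(X_i^{i+n-1})\big].\tag{10}$$

**Example VIII.1 (exponential decay).** Let $\mathcal A=\{0,1\}$ and $0<\kappa<1$. Replace $a$ by $a\bar aa$ with probability $\kappa$, and by each of $a0$ and $a1$ with probability $(1-\kappa)/2$. This law is length-homogeneous with $\alpha=1+\kappa$.

Let $X$ be the stationary Markov chain that changes its symbol with probability $\beta=(1+\kappa)/2$. Comparing cylinder probabilities gives
$$\rho_3=\kappa\beta^{-2}\,\mathbb 1_{[X_0\neq X_1,\ X_1\neq X_2]},\qquad\rho_2=1-\rho_3.$$
The variable $\rho_3$ has mean $\kappa$ and is independent of $(X_i)_{i\geq2}$, so (10) holds. Thus $X$ is the limit, and $\mathbb E(-1)^{X_0+X_j}=(-\kappa)^j$. This corresponds to the root $\zeta=-1/\kappa$ in Theorem III.2.

**Example VIII.2 (arbitrary finite range).** Let $\Pi$ be the $d\times d$ matrix with all entries $1/d$. Let $N$ be a real matrix with small entries and zero row and column sums. Let $Y$ be the stationary Markov chain with transition matrix $K=\Pi+N$, and put $X_i=(Y_i,Y_{i+1})$. Define
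$$B_2=\tfrac13\Pi-N(\mathbf I-N)^{-1},\qquad B_1=\Pi-B_2,\qquad b_i(x,y)=B_i(x,y)/K^i(x,y),$$
and
$$\rho_1=1-b_1(y_0,y_1),\qquad\rho_2=b_1(y_0,y_1)-b_2(y_0,y_2),\qquad\rho_3=b_2(y_0,y_2).$$
For small $N$, all three are close to $1/3$ and hence positive.

For $t\in\{1,2,3\}$, replace the symbol $(x,y)$ by the $t$ consecutive pairs of a path $x=y_0,\dots,y_t=y$, with probability
$$\rho_t\prod_{i\in[t]}K(y_i,y_{i+1})\Big/K(x,y).$$
After multiplication by $K(x,y)$, the probabilities of the three lengths are the $(x,y)$ entries of $K-B_1$, $B_1K-B_2$ and $B_2K$. These matrices add up to $K$, and $(B_1K-B_2)+2B_2K=K$. So we have an average $2$-mutation law. It is irreducible, since any pair can be the middle symbol of a replacement.

The column sums of $B_1$ and $B_2$ are $2/3$ and $1/3$. Hence the terms $i=1$ and $i=2$ of (10) equal $\frac23\mathbb Eh$ and $\frac13\mathbb Eh$, and $X$ is the limit. Given $q\geq2$, take $d>q$ and choose $N$ with $N^{q-1}\neq0=N^q$. Since $K^j=\Pi+N^j$ for $j\ge1$, the range of $X$ is exactly $q$.

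## IX. Conclusion

For an irreducible aperiodic law of fixed length, the correlations between $k$-tuples either vanish at every gap of three or more symbols, or follow a power law whose exact tail identifies the mutation length. The spectral threshold that enters the CLT as an assumption is what separates two different lengths.

Several questions remain. The constant $3$ is optimal in Theorem III.2, but we do not know whether a limit shared by two lengths can have range greater than $1$. Cobham's theorem also allows a letter-to-letter coding of the generated sequence, while Theorem III.1 compares laws on the same alphabet, and it would be interesting to allow codings here. Finally, our theorem concerns limiting statistics, and the number of mutation steps needed to estimate $\ell$ from one word is open.

## Appendix

### A. Proof of Lemma II.4

Let $k\geq2$, and let $\Gamma:\mathbb C^{\mathcal A^k}\to\mathbb C^{\mathcal A^{k-1}}$ sum over the last symbol. Mutating $v_{k-1}$ leaves the first $k-1$ symbols unchanged. Every other term of Definition II.3 projects to the corresponding term for $k-1$. Hence
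$$\Gamma\big(\mathbf M^{(k)}(z)-k\mathbf I\big)=\big(\mathbf M^{(k-1)}(z)-(k-1)\mathbf I\big)\Gamma.$$
Since $\Gamma$ is onto, by induction it suffices to show that $\mathbf M^{(k)}(z)$ has norm at most $k$ on the invariant subspace $\ker\Gamma$.

The mutations of $v_1,\dots,v_{k-1}$ contribute norm at most $k-1$. A mutation of $v_0$ produces one tuple for each $e\in[|\eta|]$. Those with $e<|\eta|-1$ do not depend on $v_{k-1}$, so their terms annihilate $\ker\Gamma$. The terms with $e=|\eta|-1$ contribute norm at most $1$. The claim for $\widetilde{\mathbf M}$ follows by reversing all words. ∎

### B. Proof of Lemma II.5

By the Perron–Frobenius theorem and Lemma II.4, $\alpha$ is a simple eigenvalue of $A=\mathbf M^{(k)}-k\mathbf I$, and all other eigenvalues have smaller real part. A probability eigenvector exists because $\mathbf M^{(k)}$ is non-negative with constant column sums. On the zero-sum vectors, choose an inner product and $\beta\in(\alpha/2,\alpha)$ such that $\langle Ax,x\rangle\le\beta|x|^2$.

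The length $Y_n=|S(n)|$ reaches $k$ almost surely, so we may assume $Y_0\geq k$. Let $\mathbf{ct}_n$ be the vector of cyclic $k$-tuple counts, and put $x_n=\mathbf{ct}_n-Y_n\mathbf r^{(k)}$. Given $S(n)$, the mean increment of $\mathbf{ct}_n$ is $A\,\mathbf{ct}_n/Y_n$, since a step removes the $k$ windows containing the chosen symbol and adds those counted by $\mathbf M^{(k)}$ (see [3]). So $x_n$ is zero-sum, and its increments are bounded with conditional mean $Ax_n/Y_n$. Therefore
$$\mathbb E\big[|x_{n+1}|^2\mid S(n)\big]\le(1+2\beta/Y_n)|x_n|^2+O(1).$$

Fix $\alpha_1\in(\beta,\alpha)$. By Azuma's inequality, $\Pr(Y_n<\alpha_1n)$ is exponentially small, while $|x_n|=O(n)$. Thus
$$\mathbb E|x_{n+1}|^2\le\Big(1+\frac{2\beta}{\alpha_1n}\Big)\mathbb E|x_n|^2+O(1).$$
Since $1<2\beta/\alpha_1<2$, we get $\mathbb E|x_n|^2=O(n^{2\beta/\alpha_1})=o(n^2)$. Hence $x_n/Y_n\to0$ in probability. ∎
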